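# ON THE BACKWARD STABILITY OF THE ADI AND HSS ITERATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how the choice and the order of the iteration parameters govern the accuracy of the ADI and HSS methods for $(H+V)x=b$, when the inner systems are solved with backward error $\tau$. Let $\kappa$ be the ratio of the spectral bounds of the splitting and $u$ the unit roundoff. With the classical fixed parameter, even the residual-updating implementation can stall in IEEE arithmetic at a backward error of order $\kappa u$. We prove that, for small $\tau\kappa$, appending $O(\sqrt\kappa)$ steps with explicit parameters reduces this error to $\mathcal O(u)(1+\ln\kappa)$. No commutativity is needed. We assume that $H$ is Hermitian positive definite, that $V$ has a positive semidefinite Hermitian part, and that $V$ is bounded as a form by that part or by $H$; the constants depend on this bound. For commuting Hermitian positive definite matrices and $k=2^m$ optimal parameters, we determine the worst-case residual of the best of the $k!$ orderings, up to a power of $k$ and for $\tau\kappa$ below an inverse power of $k$. An explicit ordering attains it, whereas the monotone orderings can leave a residual of order $\tau\kappa$, again up to a power of $k$.

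**Key words.** matrix splitting, ADI iteration, HSS iteration, parameter ordering, backward error, rounding error analysis

**AMS subject classifications.** 65F10, 65F45, 65G50

## 1. Introduction

Let the coefficient matrix of the linear system

$$Ax=b,\qquad A=H+V\in\mathbb C^{n,n},\qquad b\ne0,\tag{1.1}$$

be the sum of two matrices for which shifted systems are easy to solve. Given positive parameters $\alpha_1,\dots,\alpha_k$, the associated two-step splitting iteration is

$$\begin{aligned}(\alpha_jI+H)x_{j-1/2}&=(\alpha_jI-V)x_{j-1}+b,\\ (\alpha_jI+V)x_j&=(\alpha_jI-H)x_{j-1/2}+b.\end{aligned}\tag{1.2}$$

This is the *alternating direction implicit* (ADI) method of Peaceman and Rachford [15]. When $H$ and $V$ are the Hermitian and skew-Hermitian parts of $A$, it is the *Hermitian and skew-Hermitian splitting* (HSS) method [2]. Let $\mu$ and $L$ be lower and upper spectral bounds for the splitting, specified below, and put $\kappa=L/\mu$. In exact arithmetic the fixed parameter $\sqrt{\mu L}$ gains a digit in $O(\sqrt\kappa)$ steps. For commuting Hermitian positive definite matrices, the optimal parameters of Zolotarev and Wachspress [18, 4] need only $O(\ln\kappa)$ steps per digit. This is the basis of fast solvers for Sylvester and Poisson equations [7].

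Rounding errors in stationary iterations were analyzed by Woźniakowski [19] and by Higham and Knight [9], and in alternating direction time stepping by Rachford [17]. The work closest to ours is that of Bai and Rozložník [3]. They distinguished a direct-splitting implementation, whose limiting accuracy is proportional to the inner tolerance $\tau$, from a residual-updating implementation, whose limiting accuracy is proportional to the unit roundoff $u$. Their bounds contain a growth factor of the iterates and the factor $1/(1-\|F\|)$, where $F$ propagates the residual. Stability therefore follows only when convergence is fast. Mixed precision iterations with fixed splittings are treated in [8, 20], and inexact solves in low-rank ADI in [12]. An outer loop of iterative refinement can stabilize a sufficiently accurate solver [11]. These results leave open whether (1.2) itself can be backward stable for ill-conditioned problems while keeping its speed.

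In this paper we show that it can, and that the sequence of parameters is decisive. Put $\sigma=\tau$ for the direct-splitting scheme and $\sigma=\mathcal O(u)$ for the residual-updating scheme.

First, the fixed parameter $\sqrt{\mu L}$ is unstable: the residual-updating scheme can stay above backward error $\kappa u/15$ forever in IEEE arithmetic (Theorem 5.1). The remedy is to let $1/\alpha_j$ decrease linearly during at most $10\beta^2\sqrt\kappa$ final steps. If $\tau\kappa\le1/104$, the backward error is then $O(\beta^2\sigma(1+\ln\kappa))$ (Theorem 3.2). Here $\beta$ is the form bound in (3.2). It equals $1$ for every pair of Hermitian positive definite matrices, commuting or not, and $\max\{1,\|H^{-1/2}VH^{-1/2}\|\}$ for HSS.

Second, consider commuting Hermitian positive definite matrices and $k=2^m$ optimal parameters, which reduce the error by $\zeta^2\le1/4$ in exact arithmetic. For $\kappa\ge4$ and small $k^9\kappa\tau$, the worst-case relative residual of the best ordering equals

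$$\zeta^2+\tau\kappa^2\zeta^2+\sigma(1+\kappa\zeta)\tag{1.3}$$

up to a power of $k$ (Theorem 4.5). An ordering that attains (1.3) is found by one sort. The same construction gives a stable method for nonnormal commuting matrices with numerical ranges in a sector (Corollary 4.3). In contrast, for large $\kappa$ the increasing and the decreasing orderings can leave a residual $\tau\kappa$, up to a power of $k$, in both implementations (Theorem 4.6).

For Richardson's iteration the ordering problem was solved by Lebedev and Finogenov [13]; see also [1]. We use their idea of keeping dyadic groups of parameters together. For ADI it has to be combined with a drift from small to large parameters, because a half step can amplify errors by $\kappa$ even when every full step is a contraction. Monotone parameter sequences for noncommuting matrices go back to Pearcy [16], and linearly varying parameters are familiar from accelerated splitting methods in optimization [5]. Our energy argument is modeled on smoothing estimates for parabolic problems; cf. [14].

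Section 2 describes the two implementations. Section 3 treats splittings without commutativity and section 4 commuting splittings. Section 5 gives the floating-point example, and section 6 contains concluding remarks.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|y\|_B^2=\langle By,y\rangle$ for positive semidefinite $B$. Computed quantities carry a hat. The symbol $\mathcal O(u)$ stands for $u$ times a low-degree polynomial in $n$, while $C$ and $c$ are positive absolute constants. No higher-order terms are neglected. Our measure of accuracy is

$$\operatorname{res}(\hat x)=\frac{\|b-A\hat x\|}{L\|x\|}.$$

If $L\le\|A\|$ and $\|\hat x-x\|\le\|x\|/2$, the normwise backward error is at most $2\operatorname{res}(\hat x)$. For positive semidefinite pairs and for HSS, $L=\max\{\|H\|,\|V\|\}$ satisfies $L\le\|A\|$. In speaking of backward stability we allow factors polynomial in $\ln\kappa$ and $\ln(1/u)$.

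## 2. Inexact two-step splitting iteration methods

Throughout, $\|H\|,\|V\|\le L$ and $0<\alpha_j\le L$. Each half step of (1.2) has the form $My_+=Ny+b$ with $A=M-N$. We adopt the normwise error model of [3], with $\nu=\mathcal O(u)$ and $\nu\le\tau\le1/100$. The *direct-splitting scheme* computes

$$(M+\Delta M)\hat y_+=N\hat y+b+\Delta s,\qquad \|\Delta s\|\le\nu(\|N\|\|\hat y\|+\|b\|).\tag{2.1}$$

The *residual-updating scheme* computes

$$\begin{aligned}(M+\Delta M)\hat z&=b-A\hat y+\Delta r,&\|\Delta r\|&\le\nu(\|A\|\|\hat y\|+\|b\|),\\ \hat y_+&=\hat y+\hat z+\Delta y,&\|\Delta y\|&\le\nu(\|\hat y\|+\|\hat z\|).\end{aligned}\tag{2.2}$$

In both schemes $\|\Delta M\|\le\tau\|M\|$, and the perturbations may change arbitrarily between half steps. We set $\sigma=\tau$ for (2.1) and $\sigma=\nu$ for (2.2).

The errors $e_j=\hat x_j-x$ satisfy

$$\begin{aligned}(\alpha_jI+H)e_{j-1/2}&=(\alpha_jI-V)e_{j-1}+\xi_j,\\ (\alpha_jI+V)e_j&=(\alpha_jI-H)e_{j-1/2}+\eta_j,\end{aligned}\tag{2.3}$$

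which defines the *defects* $\xi_j$ and $\eta_j$. Put

$$\delta_j=\|\xi_j\|+\|\eta_j\|,\qquad d_j=\max\{\|e_{j-1}\|,\|e_{j-1/2}\|,\|e_j\|\}.$$

The model is invariant under scaling of (1.1), so **in all proofs we take $L=1$ and $\mu=1/\kappa$.**

**LEMMA 2.1.** *With $\sigma_1=14\sigma$ and $\tau_1=26\tau$, both schemes satisfy*

$$\delta_j\le L(\sigma_1\|x\|+\tau_1d_j).\tag{2.4}$$

*Proof.* The norms of $M$, $N$, and $A$ are at most $2$. The defect of (2.1) is $\Delta s-\Delta M\hat y_+$, and its norm is at most $6\tau\|x\|+4\tau d_j$.

The defect of (2.2) is $\Delta r-\Delta M\hat z+M\Delta y$, and its norm is at most $6\nu\|x\|+4\tau d_j+4\tau\|\hat z\|$. From $\hat z=\hat y_+-\hat y-\Delta y$ we get $\|\hat z\|\le2.04d_j+1.02\nu\|x\|$. In both cases each defect is therefore bounded by $7\sigma\|x\|+13\tau d_j$. ∎

## 3. Splittings without commutativity

In this section $H$ is Hermitian and

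$$\mu I\preceq H\preceq LI,\qquad W=\tfrac12(V+V^*)\succeq0.\tag{3.1}$$

We also assume that, for some $\beta\ge1$ and for one of the choices $B=W$ and $B=H$,

$$|\langle Vy,z\rangle|\le\beta\|y\|_B\|z\|_B\qquad\text{for all }y,z.\tag{3.2}$$

The choice $B=W$ covers every Hermitian positive semidefinite $V$, with $\beta=1$. The choice $B=H$ covers HSS.

Let $\varepsilon=1/(10\beta^2)$ and $m_0=\lfloor(\sqrt\kappa-1)/\varepsilon\rfloor$. For an integer $k_0\ge0$ we take $k=k_0+m_0+1$ steps with

$$\alpha_j=\max\Big\{\sqrt{\mu L},\ \frac{L}{1+\varepsilon(k-j)}\Big\}.\tag{3.3}$$

Thus $k_0$ steps with the classical parameter are followed by at most $10\beta^2\sqrt\kappa$ further steps.

### 3.1. Bounds for the adjoint iteration

The effect of a defect on the final residual is measured by an increment of the adjoint iteration, which uses the parameters in reverse order. Let $T_i=H$ for even $i$ and $T_i=V^*$ for odd $i$. Given $0<t_0\le t_1\le\cdots$, put $\theta_{2m}=\theta_{2m+1}=t_m$ and consider

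$$(I+\theta_iT_{i+1})v_{i+1}=(I-\theta_iT_i)v_i,\qquad\|v_0\|=1.\tag{3.4}$$

Define

$$g_i=T_iv_i,\qquad s_i=g_i+g_{i+1}=\frac{v_i-v_{i+1}}{\theta_i},\qquad S_m=\|s_{2m}\|.$$

**LEMMA 3.1.** *Under (3.1) and (3.2), the norms $\|s_i\|$ are nonincreasing and*

$$s_{2m+1}=(I-t_mH)(I+t_mH)^{-1}s_{2m}.$$

*If $t_m=1+\varepsilon m$ for all $m$, then $S_m\le8/t_m^2$.*

*Proof.* Put $\theta_{-1}=0$ and $\omega_i=\theta_{i-1}+\theta_i$. For $i\ge1$ let

$$p_i=\frac{v_{i-1}-v_{i+1}}{\omega_i}=\frac{\theta_{i-1}s_{i-1}+\theta_is_i}{\omega_i}.$$

We abbreviate $[v_i]^2=\operatorname{Re}\langle T_iv_i,v_i\rangle$ and $[p_i]^2=\operatorname{Re}\langle T_{i+1}p_i,p_i\rangle$. Since $T_{i-1}=T_{i+1}$, we have $s_{i-1}-s_i=\omega_iT_{i+1}p_i$. Hence

$$s_{i-1}=(I+\theta_iT_{i+1})p_i,\qquad s_i=(I-\theta_{i-1}T_{i+1})p_i,\tag{3.5}$$

and $\theta_i\ge\theta_{i-1}$ gives

$$a_i:=\|s_{i-1}\|^2-\|s_i\|^2\ge2\omega_i[p_i]^2.\tag{3.6}$$

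This proves the first two assertions. From now on $t_m=1+\varepsilon m$.

*Step 1: an energy estimate.* Let $E_i=\|v_i+\theta_{i-1}g_i\|$. Then $E_0=1$, and $E_{i+1}=\|v_i-\theta_ig_i\|$ by (3.4). Therefore

$$E_i^2-E_{i+1}^2=\omega_i\big(2[v_i]^2-(\theta_i-\theta_{i-1})\|g_i\|^2\big)\ge\omega_i[v_i]^2.$$

Indeed, $\theta_i-\theta_{i-1}$ vanishes for odd $i$. For even $i$ it is at most $1$, and $\|Hv_i\|^2\le[v_i]^2$. Since also $\|v_i\|^2+\theta_{i-1}^2\|g_i\|^2\le E_i^2\le1$, we obtain

$$\sum_{i\ge0}\omega_i[v_i]^2\le1,\qquad\theta_i\|g_{i+1}\|\le1,\qquad\theta_i\|g_i\|\le2,\qquad\theta_i\|s_i\|\le2.\tag{3.7}$$

*Step 2: an inequality for $S_m$.* We claim that for $0\le l<l'$,

$$\sum_{m=l}^{l'-1}t_mS_{m+1}^2\le\beta^2\sum_{m=l}^{l'-1}t_{m+1}^2(S_m^2-S_{m+1}^2)+2\beta S_l.\tag{3.8}$$

Suppose first that $B=W$. Put $D_i=\theta_i\operatorname{Re}\langle g_i-g_{i+1},s_i\rangle$, so that $|D_i|\le3\|s_i\|$ by (3.7). We have

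$$g_{i-1}+g_{i+1}=s_i+(g_{i-1}-g_i)=s_{i-1}-(g_i-g_{i+1}).$$

Pairing the middle expression with $\theta_{i-1}s_{i-1}$ and the last with $\theta_is_i$ yields

$$\omega_i\operatorname{Re}\langle g_{i-1}+g_{i+1},p_i\rangle=\omega_i\operatorname{Re}\langle s_{i-1},s_i\rangle+D_{i-1}-D_i.\tag{3.9}$$

By (3.2), or by the Cauchy–Schwarz inequality when $T_{i+1}=H$, the left-hand side is at most $\beta\omega_i([v_{i-1}]+[v_{i+1}])[p_i]$. For the same reason $\|T_{i+1}p_i\|\le\beta[p_i]$, and so

$$\operatorname{Re}\langle s_{i-1},s_i\rangle\ge\|s_i\|^2-\tfrac12\|s_{i-1}-s_i\|^2\ge\|s_i\|^2-\tfrac14\beta^2\omega_ia_i.$$

Sum (3.9) over $2l<i\le2l'$. We have $\omega_i\le2\omega_{i-1}$, $\omega_i\le\omega_{i+1}$, and $\sum\omega_i[p_i]^2\le S_l^2/2$. By (3.7), the sum of the left-hand sides is thus at most $\beta(\sqrt2+1)S_l/\sqrt2\le2\beta S_l$. The two boundary terms contribute at most $6S_l$. Consequently

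$$\sum\omega_i\|s_i\|^2\le\tfrac14\beta^2\sum\omega_i^2a_i+8\beta S_l.$$

For $i\in\{2m+1,2m+2\}$ we have $2t_m\le\omega_i\le2t_{m+1}$ and $\|s_i\|\ge S_{m+1}$. Division by $4$ gives (3.8).

Suppose next that $B=H$. Write $s=s_{2m}$ and $p=p_{2m+1}$. Then $A^*v_{2m}=(I+t_mV^*)s$, and $s=(I+t_mH)p$ by (3.5). It follows that

$$S_m^2=\langle A^*v_{2m},p\rangle+t_m\langle(H-V^*)s,p\rangle\le2\beta\big([v_{2m}]+t_mS_m\big)[p].$$

Using $2\beta t_mS_m[p]\le\frac12S_m^2+2\beta^2t_m^2[p]^2$ and (3.6), we get

$$S_m^2\le4\beta[v_{2m}][p]+\beta^2t_ma_{2m+1}.$$

Multiply by $t_m$ and sum over $l\le m<l'$. Since $\sum t_m[v_{2m}]^2\le1$ and $\sum t_m[p_{2m+1}]^2\le S_l^2/4$, this again gives (3.8).

*Step 3: decay.* Let $J_l=\sum_{m\ge l}t_mS_{m+1}^2$. We sum by parts on the right of (3.8) and use $\beta^2(t_{m+2}^2-t_{m+1}^2)\le t_m/4$. Moving the resulting sum to the left and letting $l'\to\infty$, we find

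$$\tfrac34J_l\le\beta^2t_{l+1}^2S_l^2+2\beta S_l\le\tfrac54\beta^2t_{l+1}^2S_l^2+4t_{l+1}^{-2}.\tag{3.10}$$

We show by induction that $t_{l+1}^2J_l\le D:=16\beta^2$. For $l=0$ this follows from (3.10), $S_0\le2$, and $t_1\le1.1$. For $l\ge1$ we have $t_{l-1}S_l^2=J_{l-1}-J_l$ and $t_{l+1}\le1.2\,t_{l-1}$, so that

$$J_l\le2\beta^2t_{l+1}(J_{l-1}-J_l)+6t_{l+1}^{-2}.$$

If the claim held for $l-1$ and failed for $l$, we would obtain the contradiction

$$D<t_{l+1}^2J_l\le2\beta^2D\,\frac{t_{l+1}(t_{l+1}^2-t_l^2)}{t_l^2}+6\le4.62\,\beta^2\varepsilon D+6<D.$$

Now let $m\ge1/\varepsilon$ and $l=\lfloor m/2\rfloor$. Then $t_l\ge t_m/2$ and $m\ge5\beta^2t_m$. Hence

$$\tfrac54\beta^2t_m^2S_m^2\le(m-l)t_lS_m^2\le J_l\le64\beta^2/t_m^2,$$

which gives $S_m\le8/t_m^2$. For $m<1/\varepsilon$ we have $t_m<2$, and (3.7) gives $S_m\le2/t_m\le4/t_m^2$. ∎

### 3.2. Bounds for the two schemes

**THEOREM 3.2.** *Assume (3.1), (3.2), and $\tau\kappa\le1/104$. Let $q=1-2/(3\sqrt\kappa)$. For either scheme with the parameters (3.3), the error and the residual satisfy*

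$$\|\hat x_k-x\|\le28\kappa\sigma\|x\|+2\sqrt\kappa\,q^{k_0}\|e_0\|,\tag{3.11}$$

$$\|b-A\hat x_k\|\le C\beta^2L\big((1+\ln\kappa)\,\sigma\|x\|+\sqrt\kappa\,q^{k_0}\|e_0\|\big).\tag{3.12}$$

*Proof.* We first bound the defects. Put $\gamma_j=1/\alpha_j$, $\gamma_0=\gamma_1$, and $w_j=\|(I+\gamma_jV)e_j\|$. The $\gamma_j$ are nonincreasing and lie in $[1,\sqrt\kappa]$. By (3.1),

$$\|e_j\|\le w_j,\qquad\|(I-\gamma_jV)e_{j-1}\|\le w_{j-1},\qquad\|(I-\gamma_jH)(I+\gamma_jH)^{-1}\|\le1-\gamma_j\mu.$$

Thus (2.3) gives

$$w_j\le(1-\gamma_j\mu)w_{j-1}+\gamma_j\delta_j,\qquad d_j\le w_{j-1}+\gamma_j\delta_j.$$

Since $\tau_1\le\mu/4$, Lemma 2.1 implies $\delta_j\le\frac43\sigma_1\|x\|+\frac13\mu w_{j-1}$. Therefore

$$w_j\le(1-\tfrac23\gamma_j\mu)w_{j-1}+\tfrac43\gamma_j\sigma_1\|x\|.$$

With $w_0\le2\sqrt\kappa\|e_0\|$, induction yields

$$w_j\le2\kappa\sigma_1\|x\|+2\sqrt\kappa\,q^{\min\{j,k_0\}}\|e_0\|.$$

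This proves (3.11), and it also gives

$$\delta_j\le2\sigma_1\|x\|+\kappa^{-1/2}q^{\min\{j-1,k_0\}}\|e_0\|.\tag{3.13}$$

The same recurrence without defects shows that the residual in exact arithmetic is at most $4\sqrt\kappa\,q^{k_0}\|e_0\|$.

We next propagate the defects. A half step $Me_+=Ne+\xi$ satisfies

$$Ae_+=NM^{-1}Ae+(I-NM^{-1})\xi.$$

Take $t_m=\gamma_{k-m}$ in (3.4). Then $v_{i+1}=(NM^{-1})^*v_i$ for the $(i+1)$th half step from the end, and for this half step

$$\langle Ae_+,v_i\rangle=\langle Ae,v_{i+1}\rangle+\theta_i\langle\xi,s_i\rangle.$$

Let $\lambda_m$ be the maximum of $t_mS_m$ over unit vectors $v_0$. Summing over the half steps and using $\|s_{2m+1}\|\le S_m$, we obtain

$$\|Ae_k\|\le4\sqrt\kappa\,q^{k_0}\|e_0\|+\sum_{j=1}^k\lambda_{k-j}\delta_j.\tag{3.14}$$

For $m\le m_0$ we have $t_m=1+\varepsilon m$. As $S_m$ depends only on $t_0,\dots,t_m$, Lemma 3.1 gives $\lambda_m\le8/t_m$. For $m>m_0$ we have $t_m=\sqrt\kappa$. The first part of the lemma and $t_{m_0}\ge\sqrt\kappa/1.1$ then give

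$$\lambda_m\le10\kappa^{-1/2}\varrho^{\,m-m_0-1},\qquad\varrho=1-\kappa^{-1/2}.$$

Since $q-\varrho=\kappa^{-1/2}/3$, it follows that

$$\sum_m\lambda_m\le18+40\beta^2\ln\kappa,\qquad\sum_{j=1}^k\lambda_{k-j}\,q^{\min\{j-1,k_0\}}\le(38+40\beta^2\ln\kappa)\,q^{k_0}.$$

Inserting (3.13) into (3.14) proves (3.12). ∎

For $\hat x_0=0$ and $k_0=\lceil\frac32\sqrt\kappa\ln(\sqrt\kappa/\sigma)\rceil$, the theorem gives

$$\|\hat x_k-x\|\le30\kappa\sigma\|x\|,\qquad\operatorname{res}(\hat x_k)\le C\beta^2(1+\ln\kappa)\,\sigma.$$

For bounded $\beta$, the residual-updating scheme is thus backward stable for every $\tau\le1/(104\kappa)$. The direct-splitting scheme is backward stable if, in addition, $\tau=\mathcal O(u)$. The bounds contain no growth factor, and the added steps are a fraction $O(\beta^2/\ln(1/\sigma))$ of the work.

## 4. Commuting splittings

We now assume $HV=VH$, which is the case for the two Kronecker terms of a Sylvester equation. The numerical ranges of $H$ and $V$ are assumed to lie in a set

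$$\Omega\subset\{z:\operatorname{Re}z\ge0,\ \mu\le|z|\le L\}.$$

Put

$$\rho_\alpha(z)=\frac{\alpha-z}{\alpha+z},\qquad r_{ij}=\prod_{i<l<j}\rho_{\alpha_l}\quad(0\le i<j\le k+1).$$

With $f_i=\rho_{\alpha_i}(H)\xi_i+\eta_i$, so that $\|f_i\|\le\delta_i$, the solution of (2.3) is

$$e_{j-1}=r_{0j}(H)r_{0j}(V)e_0+\sum_{1\le i<j}r_{ij}(H)r_{ij}(V)(\alpha_iI+V)^{-1}f_i.\tag{4.1}$$

In exact arithmetic $e_k$ does not depend on the order of the parameters.

### 4.1. Bounds for graded parameter sequences

For $0<\zeta<1$ let $\psi(y)=\min\{\max\{y,1\},1/\zeta\}$.

**DEFINITION 4.1.** *A sequence $\alpha_1,\dots,\alpha_k\in[\mu,L]$ is $(\zeta,P)$-graded on $\Omega$,* where $P\ge1$, *if there are keys $0=c_0<c_1\le\dots\le c_k<c_{k+1}=\infty$ such that $\alpha_j\le c_j\le\alpha_j/\zeta$ for $1\le j\le k$ and*

$$|r_{ij}(z)|\le P\,\frac{\psi(c_i/|z|)}{\psi(c_j/|z|)}\qquad(z\in\Omega,\ 0\le i<j\le k+1).\tag{4.2}$$

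Such a sequence damps the component at $z$ by the total factor $\zeta$, at a steady rate, while the key runs from $|z|$ to $|z|/\zeta$. Small spectral values are started and finished earlier than large ones.

**THEOREM 4.2.** *Let the parameters be $(\zeta,P)$-graded on $\Omega$, and let $P^2k\kappa\tau\le c$. For either scheme, both $\|b-A\hat x_k\|$ and $\mu\|\hat x_k-x\|$ are at most*

$$CLP^2\Big((1+kP^2\tau\kappa^2)\,\zeta^2\|e_0\|+k\sigma(1+\kappa\zeta)\|x\|\Big).\tag{4.3}$$

*Proof.* By the theorem of Crouzeix and Palencia [6], $\|f(T)\|\le(1+\sqrt2)\max|f|$ for rational $f$, the maximum being taken over the numerical range of $T$. Put $Q=3P$ and

$$\bar c_j=\min\{c_j,\mu/\zeta\},\qquad\tilde c_j=\max\{1,\bar c_j\},\qquad\chi_j=\bar c_j\tilde c_j.$$

For $z\in\Omega$ and $i<j\le k$, condition (4.2) implies

$$|r_{ij}(z)|\le P\,\frac{\max\{|z|,\bar c_i\}}{\max\{|z|,\bar c_j\}}.$$

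To see this, note that the quotient is $1$ if $c_i\ge\mu/\zeta$. Otherwise the upper cutoff in $\psi$ is inactive at both $c_i/|z|$ and $\bar c_j/|z|$.

We also have $|\alpha+z|\ge|z|$ for $\alpha>0$. For $T\in\{H,V\}$ and $1\le i<j\le k$ we therefore get

$$\begin{aligned}\|r_{0j}(T)\|&\le Q/\tilde c_j,&\|(\alpha I+T)^{-1}r_{0j}(T)\|&\le Q/\bar c_j,\\ \|r_{ij}(T)\|&\le Q\tilde c_i/\tilde c_j,&\|(\alpha I+T)^{-1}r_{ij}(T)\|&\le Q\kappa\bar c_i/\bar c_j.\end{aligned}$$

The first line holds for $j=1$ as well. From (2.3),

$$d_j\le\|e_{j-1}\|+\|(\alpha_jI+H)^{-1}Ve_{j-1}\|+\kappa\delta_j.$$

Insert (4.1), and use $\|V\|\le1$ and $\|V(\alpha_iI+V)^{-1}\|\le1$. This gives

$$d_j\le\frac{2Q^2\|e_0\|}{\chi_j}+2Q^2\kappa\sum_{i\le j}\frac{\chi_i}{\chi_j}\,\delta_i.$$

Let $\varpi_j=\sigma_1\|x\|+2Q^2\tau_1\|e_0\|/\chi_j$. Since $\chi_j$ is nondecreasing, $(\chi_i/\chi_j)\varpi_i\le\varpi_j$ for $i\le j$. Choose $c$ so that $2Q^2k\kappa\tau_1\le1/2$. By Lemma 2.1, $\max_j\delta_j/\varpi_j\le1+\frac12\max_j\delta_j/\varpi_j$, and hence

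$$\delta_j\le2\varpi_j.\tag{4.4}$$

For $r=r_{j,k+1}$ with $1\le j\le k$, condition (4.2) gives

$$\|r(T)\|\le Q\zeta\kappa\bar c_j,\qquad\|Tr(T)\|\le Q\zeta\max\{1,c_j\}.$$

Moreover, $\max\{1,c_j\}/\alpha_j\le\kappa\tilde c_j$, because $\alpha_j\ge\max\{\mu,\zeta c_j\}$. The matrix multiplying $f_j$ in $Ae_k$, and likewise in $\mu e_k$, thus has norm at most

$$\frac{\|Hr(H)\|\|r(V)\|}{\alpha_j}+\|r(H)\|\|r(V)\|\le2Q^2\kappa^2\zeta^2\chi_j.$$

The term containing $e_0$ contributes at most $2Q^2\zeta^2\|e_0\|$. Finally, $\bar c_j\le1/(\kappa\zeta)$ implies $\kappa^2\zeta^2\chi_j\le\max\{1,\kappa\zeta\}$. Summing over $j$ with (4.4) proves (4.3). ∎

To construct graded sequences we use a counting fact. Let $\zeta=q^K$ with $0<q<1$. If $n_0$ is the number of integers $s\in[0,K-1]$ with $y<q^{-s}<y'$, then

$$q^{n_0}\le q^{-1}\psi(y)/\psi(y').\tag{4.5}$$

This holds because an open interval of length $\ell$ contains at least $\ell-1$ integers.

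**COROLLARY 4.3.** *Let $\Omega=\{\mu\le|z|\le L,\ |\arg z|\le\phi\}$ with $\phi<\pi/2$. Put*

$$q^2=\frac{5-4\cos\phi}{5+4\cos\phi},$$

*and let $K$ be the least integer with $q^{2K}\le\sigma/\kappa$. Use each parameter $a=2^{-l}L\ge\mu$, $l=0,1,\dots$, exactly $K$ times, with keys $aq^{-s}$, $0\le s<K$. Order all steps by increasing key. If $k\kappa\tau\le c$ and $\hat x_0=0$, then either scheme gives*

$$\operatorname{res}(\hat x_k)\le Ck\sigma,\qquad k\le C\,\frac{\ln(2\kappa)\ln(1/\sigma)}{\cos\phi}.$$

*Proof.* For $z\in\Omega$ choose a parameter $a$ with $|z|\le a<2|z|$. Then $|\rho_a(z)|\le q$, and all other factors have modulus at most $1$. Apply (4.5) with $y=c_i/a$ and $y'=c_j/a$. Since $q\ge1/3$, this gives (4.2) with $\zeta=q^K$ and $P=6$. Now use Theorem 4.2, noting that $\kappa^2\zeta^2\le\kappa\sigma\le1$. The bound on $k$ follows from $\ln(1/q)\ge\frac45\cos\phi$. ∎

### 4.2. Bounds for the optimal parameters

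Let $\Omega=[\mu,L]$, so that $H$ and $V$ are Hermitian. Assume $\kappa\ge4$ and $k=2^m\ge2$. We recall the construction of Wachspress [18]. Starting from $\mu_0=\mu$ and $L_0=L$, put

$$\mu_{l+1}=\sqrt{\mu_lL_l},\qquad L_{l+1}=\frac{\mu_l+L_l}2,\qquad\varphi_l(z)=\frac12\Big(z+\frac{\mu_lL_l}z\Big),$$

and let $\Phi_l=\varphi_{l-1}\circ\dots\circ\varphi_0$, with $\Phi_0$ the identity. The interval $[\mu,L]$ consists of $2^l$ subintervals, each of which $\Phi_l$ maps monotonically onto $[\mu_l,L_l]$.

If $a$ and $a'$ are the two solutions of $\varphi_l(a)=y$, direct calculation gives $|\rho_a(z)\rho_{a'}(z)|=|\rho_y(\varphi_l(z))|$. Hence, for $\mu_l<y<L_l$,

$$\prod_{\Phi_l(a)=y}|\rho_a(z)|=|\rho_y(\Phi_l(z))|.\tag{4.6}$$

The $k$ solutions of $\Phi_m(a)=\mu_{m+1}$ minimize $\max_\Omega|r_{0,k+1}|$. The minimum is $\zeta=\zeta_m$, where

$$\zeta_l=\frac{\sqrt{L_l}-\sqrt{\mu_l}}{\sqrt{L_l}+\sqrt{\mu_l}}.$$

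By (4.6), $|r_{0,k+1}|$ equals $\zeta$ at $z=\mu$ and at $z=L$. It is known that $\zeta^2\le4\exp(-\pi^2k/\ln(4\kappa))$ [4].

Successively taking the two preimages under $\varphi_{m-1},\dots,\varphi_0$ generates a binary tree. Number its leaves consecutively as $a_0,\dots,a_{k-1}$. Every dyadic block of $2^l$ indices then corresponds to a set $\Phi_l^{-1}(y)$. Our ordering is the following:

$$\text{apply the parameters }a_s\text{ in increasing order of the keys }a_s\zeta^{-s/k}.\tag{4.7}$$

**LEMMA 4.4.** *The ordering (4.7) is $(\zeta,Ck^4)$-graded on $[\mu,L]$.*

*Proof.* Put $q=\zeta^{1/k}$. The identity $\zeta_l^2=2\zeta_{l+1}/(1+\zeta_{l+1}^2)$ gives $\zeta_l^2/2\le\zeta_{l+1}\le\zeta_l^2$. Hence $q^{2^l}\le\zeta_l\le2q^{2^l}$, and in particular $q\ge\zeta_0/2\ge1/6$. For $y\in[\mu_l,L_l]$ it follows that

$$q^{2^l}\le\zeta_l\le\max_{[\mu_l,L_l]}|\rho_y|\le\frac{L_l-\mu_l}{L_l+\mu_l}\le2\zeta_l\le4q^{2^l}.\tag{4.8}$$

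A set $\mathcal S$ of consecutive indices is a disjoint union of at most $2m$ dyadic blocks. By (4.6) and (4.8),

$$\prod_{s\in\mathcal S}|\rho_{a_s}(z)|\le k^4q^{|\mathcal S|}\qquad(z\in\Omega).\tag{4.9}$$

Next we show that, for any $y,w>0$, at most four indices satisfy both

$$a_s\in[y,2y]\quad\text{and}\quad q^{-s}\in[w,2w].\tag{4.10}$$

Let $l$ be the least integer in $[0,m]$ with $q^{-2^l}>2$, or $l=m$ if there is none. Then $q^{-2^l}\le6$, and the second condition confines $s$ to at most two blocks of size $2^l$.

Suppose that one block had three parameters in $[y,2y]$. Each monotone branch of $\Phi_l$ contains exactly one parameter of the block, so $[y,2y]$ would contain a whole branch. On that branch the product (4.6) would be at most $3^{-3}$. This contradicts the lower bound $q^{2^l}\ge1/6$ in (4.8).

Now fix $z\in\Omega$ and $i<j$, and let

$$\mathcal S=\{s:\ 2c_i/z<q^{-s}<c_j/(2z)\}.$$

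By (4.5) and (4.9), the product over $\mathcal S$ is at most $24k^4\psi(c_i/z)/\psi(c_j/z)$. Every index of $\mathcal S$ whose key lies in $(c_i,c_j)$ occurs in $r_{ij}$. It remains to bound the effect of deleting the other indices of $\mathcal S$.

If $s\in\mathcal S$ has key at most $c_i$, then $a_s<z/2$. Choose $d\ge1$ with $2^{-d-1}z\le a_s<2^{-d}z$. Then $2c_i/z<q^{-s}\le2^{d+1}c_i/z$, so by (4.10) there are at most $4d$ such indices for each $d$.

If $s\in\mathcal S$ has key at least $c_j$, then $a_s>2z$. In the same way, at most $4d$ of these indices satisfy $2^dz<a_s\le2^{d+1}z$.

In both cases $|\rho_{a_s}(z)|\ge(1-2^{-d})/(1+2^{-d})$. Deleting all these factors therefore increases the product by at most

$$\prod_{d\ge1}\Big(\frac{1+2^{-d}}{1-2^{-d}}\Big)^{8d}<\infty,$$

which is an absolute constant. The remaining factors of $r_{ij}$ have modulus at most $1$. ∎

For a given scheme and parameter sequence, let $\mathcal R$ be the supremum of $\operatorname{res}(\hat x_k)$ with $\hat x_0=0$. The supremum is over all commuting Hermitian pairs with spectra in $[\mu,L]$, all $b\neq0$, and all perturbations admitted by the scheme.

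**THEOREM 4.5.** *Consider the $k=2^m\ge2$ optimal parameters, with $\kappa\ge4$ and $\zeta\le1/2$. Let $\Theta$ be the quantity (1.3). For either scheme the following hold.*

(i) *Every ordering satisfies $\mathcal R\ge c\,k^{-2}\Theta$.*

(ii) *If $k^9\kappa\tau\le c$, the ordering (4.7) satisfies $\mathcal R\le Ck^{17}\Theta$.*

*Proof.* Part (ii) follows from Theorem 4.2 and Lemma 4.4. For (i) we take

$$H=\operatorname{diag}(h,h',1),\qquad V=\operatorname{diag}(v,v',1),\qquad x=(1,0,0)^T,$$

so that $\|M\|\ge1$ in every half step. We perturb just one half step, in step $j$, and produce a defect of size $\delta$ in the second coordinate. If this defect is $\eta_j$, then (4.1) shows that the second coordinate of $e_k$ has modulus

$$\delta\,\frac{|r_{j,k+1}(h')\,r_{j,k+1}(v')|}{\alpha_j+v'}.\tag{4.11}$$

If it is $\xi_j$, there is an additional factor $|\rho_{\alpha_j}(h')|$. The corresponding residual is $h'+v'$ times the error. Let $E$ be the matrix whose only nonzero entry is a $1$ in position $(2,1)$. Two kinds of defect can be realized.

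(a) *A defect $\eta_j$ of size $\sigma$.* In (2.2), take $h=v=1$ and use $\Delta r$. In (2.1), take $v=\alpha_j$, so that the exact iterates satisfy $x_{j-1/2}=x_j=x$, and use $\Delta M=\tau E$.

(b) *A defect $\xi_j$ of size at least $\tau|z_j|/3$*, where, for any prescribed $h,v\in[\mu,1]$,

$$z_j=\frac{h+v}{\alpha_j+h}\,r_{0j}(h)\,r_{0j}(v).$$

This is the first coordinate of the exact increment $x_{j-1/2}-x_{j-1}$. In (2.2), the choice $\Delta M=\tau E$ gives size $\tau|z_j|$. In (2.1), it gives $\tau$ times the modulus of the first coordinate of $x_{j-1/2}$, which is at least $\tau(|z_j|-2)$. This suffices if $|z_j|\ge3$. Otherwise we replace $v$ by $\alpha_j$ and obtain size $\tau$.

We also need the following consequence of Bernoulli's inequality. For any product of at most $k$ factors,

$$\prod|\rho_\alpha(z)|>\tfrac12\quad\text{if no }\alpha\text{ lies in }(z/(4k),\,4kz).\tag{4.12}$$

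Since $\zeta\le1/2$, some parameter is therefore smaller than $4k\mu$. Let $j$ be the last index with $\alpha_j<4k\mu$. Then $|r_{j,k+1}(\mu)|>1/2$ and $|r_{j,k+1}(1)|\ge\zeta$.

With $(h',v')=(1,\mu)$, the defect (a) gives $\mathcal R\ge\sigma\kappa\zeta/(10k)$. With $(h,v)=(\mu,1)$ and $(h',v')=(1,\mu)$, the defect (b) gives

$$\mathcal R\ge\frac{\tau}{3}\,\frac{|r_{0,k+1}(1)\,r_{0j}(\mu)\,r_{j,k+1}(\mu)|}{(\alpha_j+\mu)^2}\ge\frac{\tau\kappa^2\zeta^2}{75k^2}.$$

The defect (a) in step $k$, with $h'=v'=1$, gives $\mathcal R\ge\sigma$. Finally, the unperturbed iteration with $h=v=1$ gives $\mathcal R\ge2\zeta^2$. These four bounds prove (i). ∎

If the inner solves are backward stable, so that $\tau$ and $\nu$ are of order $u$, then $\Theta$ is of order

$$\zeta^2+u(1+\kappa\zeta)^2.$$

The natural choice $\zeta^2\approx u$ therefore admits no backward stable ordering once $\kappa\sqrt u$ exceeds a power of $k$. Up to such powers, stability at the level $u$ requires $\zeta^2\lesssim\min\{u,\kappa^{-2}\}$, and with (4.7) this condition is sufficient in the range of part (ii).

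### 4.3. Bounds for monotone orderings

The next result is not restricted to the optimal parameters, and it holds no matter how small the error in exact arithmetic is.

**THEOREM 4.6.** *Let $\alpha_1,\dots,\alpha_k\in[\mu,L]$ be monotone, with $\max_{[\mu,L]}|r_{0,k+1}|\le1/2$ and $\kappa\ge256k^4$. Then both schemes satisfy*

$$\mathcal R\ge c\,\tau\kappa/k^5.$$

*For a nondecreasing sequence, the worst-case relative error $\|\hat x_k-x\|/\|x\|$ is moreover at least $c\,\tau\kappa^2/k^7$.*

*Proof.* By (4.12) with $z=16k^2\mu$, some $j$ satisfies $4k\mu<\alpha_j<64k^3\mu$. Both $y=\alpha_j/(4k)$ and $Y=4k\alpha_j$ lie in $[\mu,1]$. We use the defect (b) of the preceding proof and estimate all products by (4.12).

For a nondecreasing sequence take $(h,v)=(Y,1)$ and $(h',v')=(y,y)$. Then $|z_j|\ge1/(20k\alpha_j)$. By (4.11), the error is at least $\tau/(300k\alpha_j^2)$ and the residual is at least $\tau/(600k^2\alpha_j)$.

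For a nonincreasing sequence take $(h,v)=(y,y)$ and $(h',v')=(1,Y)$. Then $|z_j|\ge1/(10k)$, and the residual is again at least $\tau/(600k^2\alpha_j)$. The assertions follow from $\alpha_j<64k^3/\kappa$. ∎

In a single monotone sweep, then, the residual-updating scheme loses the property that its accuracy is independent of the inner tolerance. Within the hypotheses of Theorem 4.5(ii), the ordering (4.7) restores this property, up to a power of $k$, as soon as $\zeta^2\le\sigma/\kappa$.

## 5. An example with a fixed parameter

We finally show that no fixed parameter can replace (3.3). Take

$$A=H=\operatorname{diag}(1,\mu),\qquad V=0,\qquad\alpha_j=\alpha\le1.$$

This is both an ADI and an HSS splitting, and it satisfies (3.1) and (3.2) with $\beta=1$. For $b=(1,0)^T$, either scheme admits the defects $\eta_j=(-1)^j\nu b$. The first coordinate of the error then obeys

$$e_j=-\frac{1-\alpha}{1+\alpha}\,e_{j-1}+\frac{(-1)^j\nu}{\alpha},$$

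so its modulus tends to $\nu(1+\alpha)/(2\alpha^2)$. On the other hand, the convergence factor is at least $1-2\mu/\alpha$. A fixed parameter that amplifies rounding errors by at most $\Lambda$ thus needs at least of order $\kappa/\sqrt\Lambda$ steps per digit, for $1\le\Lambda\le\kappa$.

The instability is not an artifact of adversarial perturbations. Rounding to nearest produces it, by the mechanism known from limit cycles of digital filters [10].

**THEOREM 5.1.** *Consider binary floating-point arithmetic with rounding to nearest. Let $\alpha=2^{-s}$ with an integer $s\ge3$, and let $\kappa=\alpha^{-2}\le1/(4u)$. Take*

$$A=H=\operatorname{diag}(1,\alpha^2),\qquad V=0,\qquad b=(3/2,0)^T.$$

*Run the residual-updating scheme with the classical parameter $\alpha$, solving the inner systems by division. Start from any floating-point vector $(3/2-r,0)^T$ with $\kappa u/4\le|r|\le1/4$. Then every iterate $\hat x_j$ satisfies*

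$$\frac{\|b-A\hat x_j\|}{\|A\|\|\hat x_j\|+\|b\|}\ge\frac{\kappa u}{15}.$$

*Proof.* The second coordinate stays zero. The floating-point numbers in $[1,2]$ have spacing $2u$. Put $r_*=(1-\alpha)\kappa u/4$. We show that a full step preserves the condition $r_*\le|r|\le1/4$.

The first residual $r$ is computed exactly. Dividing it by $1+\alpha$ causes an error of at most $u/4$, and the update causes an error of at most $u$. The half iterate is therefore $3/2-2up$, where $p$ is an integer with

$$\Big|2up-\frac{\alpha r}{1+\alpha}\Big|\le\frac{5u}4.$$

From $|r|\ge r_*$ we get $|p|\ge\frac1{8\alpha}-\frac14-\frac58$. Since $1/(8\alpha)$ is an integer, $|p|\ge1/(8\alpha)$.

In the second half step, the residual $2up$ and its quotient by $\alpha$ are exact. The updated value before rounding is $3/2-r'$ with $r'=2up(1-1/\alpha)$. Thus $|r'|\ge r_*$, and $u\le\alpha^2/4$ gives

$$|r'|\le\frac{1-\alpha}{4(1+\alpha)}+\frac{5u}{4\alpha}\le\frac14.$$

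Since $r'$ is a multiple of $2u$, this update is exact too. The backward error is therefore always at least $r_*/(13/4)\ge7\kappa u/104$. ∎

For example, in double precision with $s=20$ the backward error never falls below $8\cdot10^{-6}$. This is consistent with the conditional bounds in [3]. It shows that the backward stability of residual-updating HSS observed in the experiments there does not hold in general.

## 6. Concluding remarks

The implementation of a two-step splitting iteration decides whether the limiting accuracy is proportional to $\tau$ or to $u$. The parameter sequence decides whether that accuracy is multiplied by $\kappa$. Under the hypotheses of sections 3 and 4, ADI and HSS can be made backward stable at their usual order of complexity by changing only the parameters or their order.

The powers of $k$ in Theorems 4.5 and 4.6 are crude, so these two results should be read asymptotically. Corollary 4.3 has only a linear factor $k$, at the price of a constant factor in the number of steps. The lower bounds of section 4 refer to the normwise model (2.1)–(2.2), whereas Theorem 5.1 concerns actual rounding. We report no numerical experiments. Our analysis does not cover the factored low-rank form of ADI, or the variant in [3] that merges both half steps into one update.
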